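\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\FA}{\mathbf{F}}
\newcommand{\BA}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\tup}[1]{\langle #1\rangle}

\begin{document}
\title{Anti-Unification over Absorption Theories with Associative,
Commutative, Idempotent, and Unital Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Operators with an absorbing constant usually obey other laws as well. We
determine the anti-unification type of every theory in which finitely many
binary operators carry arbitrary combinations of absorption, associativity,
commutativity, idempotence, and unit axioms. We assume that some operator is
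absorbing, that the special constants are distinct, and that a free binary
symbol and two free constants are available. Each such theory is infinitary or
nullary, and a simple test on the axioms tells which. We give the test both for
ground and for arbitrary inputs; the two answers can differ. In the infinitary
cases, over a finite signature, we compute a regular tree grammar for a complete
set of least general generalizations, and we decide whether the minimal complete
set is finite. Without commutativity and idempotence, in particular for pure
absorption, the grammar can be made to generate exactly a minimal complete set.
\end{abstract}

\section{Introduction}

Anti-unification (AU) asks for the most specific terms that have two given terms
as instances. In the syntactic case, solved by Plotkin and
Reynolds~\cite{Plotkin,Reynolds}, there is one least general generalization
(lgg). Modulo an equational theory one looks instead for a minimal complete set
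of generalizations (mcsg). The theory is \emph{infinitary} if these sets always
exist and are sometimes infinite, and \emph{nullary} if some problem has none.
The survey~\cite{survey} describes the area and its applications to program
analysis and synthesis.

Much is known about associativity (A), commutativity (C), idempotence (I), and
units (U). Alpuente et al.~\cite{Alpuente14,Alpuente22} developed modular
algorithms for A, C, and U. Cerna and Kutsia showed that one unital symbol gives
a finitary theory and two give a nullary one~\cite{unital}, and they described
the infinite mcsg's of idempotent AU by tree grammars~\cite{idempotent}.
Cerna~\cite{semirings} extended nullarity to semirings and to further theories
with several units. Burghardt~\cite{Burghardt} obtained grammars for complete,
not necessarily minimal, sets of generalizations whenever congruence classes are
regular.

Our starting point is the work of Ayala-Rinc\'on, Cerna, Gonz\'alez Barrag\'an,
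and Kutsia~\cite{source} on \emph{pure} absorption, where the only axioms are
$f(x,\eps_f)\approx\eps_f\approx f(\eps_f,x)$. Its main result states that this
theory is infinitary and that an algorithm returns a finite representation of
the mcsg. It proposes two further tasks: to combine absorption with other
theories, and to represent the mcsg by a grammar. The same authors later gave a
sound algorithm for absorption with A or C~\cite{unif24}. The combination method
of~\cite{combining} concerns regular collapse-free theories, a class that
excludes absorption, idempotence, and units.

We address both tasks for all combinations of absorption with A, C, I, and U.
Call such a combination \emph{tame} if
\begin{enumerate}
\item[(T1)] no idempotent operator is associative, unital, or absorbing,
\item[(T2)] no absorbing operator is unital, and
\item[(T3)] at most one operator is unital.
\end{enumerate}
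We assume throughout that some operator is absorbing, that the special constants
are pairwise distinct, and that there are a free binary symbol and two free
constants. Our results are the following.
\begin{enumerate}
\item[(i)] The AU type is given by this table (Theorem~\ref{thm:type}).
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Theory & Ground inputs & Arbitrary inputs\\
\hline
tame, no unit & infinitary & infinitary\\
tame, one unit & infinitary & nullary\\
not tame & nullary & nullary\\
\hline
\end{tabular}
\end{center}
\item[(ii)] In the infinitary entries, over a finite signature, one can compute a
regular tree grammar for a complete set of lggs. Two generated terms are
comparable only if they are equal modulo the theory and a renaming. Without C and
I, one can generate exactly an mcsg (Theorem~\ref{thm:grammar}).
\item[(iii)] In the infinitary entries, over a finite signature, it is decidable
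whether the mcsg of a given problem is finite (Theorem~\ref{thm:finite}).
\end{enumerate}
Thus absorption remains infinitary with any number of A, C, and AC operators,
absorbing or not. It becomes nullary for a monoid with zero, and also when an
unrelated ACI operator is added.

Our proofs do not use those of~\cite{source}. In fact, the completeness and
minimality theorems of its arXiv version fail as stated there
(Example~\ref{ex:source}), so the pure case also needs an argument. Our results
confirm that its type is infinitary. All our remarks on~\cite{source} refer to
the arXiv version; we have not compared the conference version.

Several ingredients are borrowed. Using one variable for each pair of automaton
states follows Burghardt~\cite{Burghardt}. Viewing solutions as maps into a
product of free algebras is the approach of Flaminio and Ugolini~\cite{FU}. Our
case of two units adapts the idea of~\cite{unital,semirings}. The main new step
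is to show that, for tame theories, lggs can be recognized in a finite quotient
of the free algebra. The nullarity results rest on a single padding lemma.

\section{Preliminaries}

Terms are built from a signature $\mathcal F$ and a countably infinite set of
variables. We write $\V(r)$ for the set of variables of $r$ and $\T(V)$ for the
set of terms with variables in $V$. Substitutions are written in postfix form.

\begin{definition}[Extended absorption theory]
Such a theory $E$ consists of finitely many binary symbols, called
\emph{operators}, each with any subset of the following properties:
\[
\begin{array}{l@{\qquad}l}
\text{associative} & f(f(x,y),z)\approx f(x,f(y,z)),\\
\text{commutative} & f(x,y)\approx f(y,x),\\
\text{idempotent} & f(x,x)\approx x,\\
\text{unital} & f(x,e_f)\approx x\approx f(e_f,x),\\
\text{absorbing} & f(x,\eps_f)\approx\eps_f\approx f(\eps_f,x).
\end{array}
\]
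The \emph{units} $e_f$ and \emph{zeros} $\eps_f$ are pairwise distinct constants,
and at least one operator is absorbing. All other symbols are \emph{free}. They
include a binary symbol $k$ and constants $a,b$.
\end{definition}

Fix such an $E$, and write $\approx$ for equality modulo $E$. An operator is
\emph{collapsing} if it is idempotent or unital, and \emph{AI} if it is
associative and idempotent. We put $\tup{u,v}=k(u,v)$ and
$\tup{u,v,w}=k(u,k(v,w))$. We also put $c_0=a$ and $c_{n+1}=k(c_n,a)$.

\begin{definition}[Generalizations]
We write $r\preceq r'$, and call $r'$ an \emph{instance} of $r$, if
$r\theta\approx r'$ for some substitution $\theta$. The induced equivalence is
$\simeq$. Let $\G(s,t)=\{r\mid r\preceq s,\ r\preceq t\}$. An \emph{lgg} of $s$
and $t$ is a $\preceq$-maximal element of $\G(s,t)$. A subset of $\G(s,t)$ is
\emph{complete} if it contains an instance of every member of $\G(s,t)$. It is an
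\emph{mcsg} if, in addition, its members are pairwise incomparable.
\end{definition}

An mcsg exists iff every generalization has an lgg as an instance. It then
consists of one term from each $\simeq$-class of lggs. As in~\cite{source},
variables of $s$ and $t$ are ordinary variables. Treating them as free constants
amounts to taking ground inputs.

\subsection{The Free Algebra}

We use the standard layered description of the free algebra of a disjoint union
of theories (cf.~\cite{BS}). For an operator $f$ and a set $L$ of \emph{letters},
let $S_f(L)$ be the free algebra over $L$ for those of the laws A, C, I that $f$
has. Its elements outside $L$ are \emph{$f$-products}. The three laws preserve
the set of letters of a product. If $f$ is not associative, products are binary
trees, unordered under C, and without equal siblings under I. If $f$ is
associative and not idempotent, they are words, or multisets under C.

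Construct a set $\FA$ in stages, starting from the variables and constants. At
each stage add the formal expressions $h(u_1,\dots,u_n)$, for free $h$ and earlier
elements $u_i$. For each operator $f$, also add all $f$-products whose letters
are earlier elements other than $f$-products, $e_f$, and $\eps_f$. These new
elements have \emph{head} $h$ and $f$, respectively. A variable or constant is its
own head.

Let $L_f$ consist of the elements of $\FA$ other than $f$-products, $e_f$, and
$\eps_f$. Then $\FA$ is $S_f(L_f)$ with the unit and the zero of $f$ adjoined, if
$f$ has them, and this defines $f$ on $\FA$. Adjoining a unit or a zero preserves
A, C, and I, so $\FA$ is a model of $E$. It is generated by the variables. Every
assignment of the variables in a model of $E$ extends, stage by stage, to a
homomorphism, by the freeness of the algebras $S_f(L)$. Hence $\FA$ is the algebra
of terms modulo $\approx$, and we let a term also denote its element of $\FA$.

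For $w\in\FA$, let $\occ(w)$ be the set of variables and free symbols used in
constructing $w$. The element $w$ is \emph{ground}, that is, denoted by a ground
term, iff $\occ(w)$ contains no variable. The \emph{size} $|w|$ is $0$ for units
and $1$ for other constants and for variables. For free $h$ we put
$|h(u_1,\dots,u_n)|=1+\sum_i|u_i|$. If $f$ is not AI, an $f$-product with letter
occurrences $l_1,\dots,l_n$ has size $n-1+\sum_i|l_i|$. If $f$ is AI, its size is
$1$ plus the sum of the sizes of its distinct letters. Note that $|c_n|>n$.

A \emph{step} is an equality $w=f(u_1,\dots,u_n)$ in $\FA$ with $n\ge1$.
Evaluating a term under an assignment performs one step at each inner node. The
next lemma is read off from the construction.

\begin{lemma}[Steps]\label{lem:steps}
Every step is of one of the following kinds; we assign it the first that applies.
\begin{description}
\item[(Abs)] $f$ is absorbing, some $u_i$ is $\eps_f$, and $w=\eps_f$.
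\item[(Unit)] $f$ is unital, one argument is $e_f$, and the other is $w$.
\item[(Idem)] $f$ is idempotent and $u_1=u_2=w$.
\item[(Build)] $w$ has head $f$. If $f$ is not AI, then $|w|=1+\sum_i|u_i|$. If
$f$ is AI, then $|w|>|u_i|$ for each $u_i$ whose head is not $f$.
\end{description}
In every step other than (Abs), $|u_i|\le|w|$ and $\occ(u_i)\subseteq\occ(w)$ for
all $i$.
\end{lemma}

Call $D\subseteq\FA$ \emph{closed} if every step other than (Abs) whose result
is in $D$ has all its arguments in $D$. Sets defined by upper bounds on size or
on $\occ$ are closed. Given $D$, write $u\le w$ if $u\notin D$ or $u=w$. Write
$u\sim w$ if $u\le w$ and $w\le u$. Thus $\sim$ identifies just the elements
outside $D$.

\begin{lemma}[Irrelevance]\label{lem:closed}
Let $D$ be closed, let $N$ be a term, and let $\sigma,\sigma'$ be assignments in
$\FA$. If $N\sigma\in D$, and $\sigma'(x)=\sigma(x)$ whenever $\sigma(x)\in D$,
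then $N\sigma'=N\sigma$. Consequently, all operations are monotone for $\le$, and
$\sim$ is a congruence.
\end{lemma}
\begin{proof}
Use induction on $N$. Variables and constants are immediate. If the root step is
(Abs), some argument has the value $\eps_f=N\sigma\in D$ and keeps it. Otherwise
all arguments have values in $D$ and keep them. For the consequence, take
$N=f(x_1,\dots,x_n)$. \qed
\end{proof}

A \emph{solution} of $r\in\G(s,t)$ is an assignment $\beta=(\sigma,\rho)$ of
$\V(r)$ in $\FA\times\FA$ with $r\beta=(s,t)$. Once $\beta$ is fixed, the
\emph{value} of $N\in\T(\V(r))$ is $N\beta$. Its components $N\sigma$ and $N\rho$
are the \emph{left} and \emph{right} values. We extend $\le$ and $\sim$ to pairs
componentwise.

\section{Anti-Unification in Tame Theories}\label{sec:procedure}

In this section and the next, $E$ is tame, and $s,t$ are ground if $E$ has a
unit. We then call $(s,t)$ a \emph{tame problem} and abbreviate $\G(s,t)$ to
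$\G$. There is no AI operator, so the result of a (Build) step is strictly larger
than each argument.

\subsection{A Finite Abstraction}

Fix the closed set
\[
D=\{w\in\FA\mid |w|\le\max(|s|,|t|),\ \occ(w)\subseteq\occ(s)\cup\occ(t)\}.
\]
It is finite, by induction on the size bound. Hence $\BA=\FA/{\sim}$ is a finite
model of $E$ in which the classes of $s$ and $t$ are singletons.

Let $\X=\{x_1,\dots,x_m\}$ with $m=|\BA|^2$. For $r\in\T(\X)$, let
$[r]\colon\BA^{\X}\to\BA$ be its term function. There are finitely many such
functions, and $r\in\G$ iff $[r]$ attains the classes of both $s$ and $t$. Put
\[
[r]\sqsubseteq[r']\quad\text{iff}\quad [r\theta]=[r']
\text{ for some }\theta\colon\X\to\T(\X).
\]
This is a well-defined preorder, since $[r\theta]$ is the composition of $[r]$
with the functions $[x_i\theta]$. If $r,r'\in\T(\X)$ and $r\preceq r'$, then
$[r]\sqsubseteq[r']$.

We shall repeatedly use the following observation. If $r\theta\approx r'$ or
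$[r\theta]=[r']$, then $\theta$ can be chosen with values in $\T(\V(r'))$.
Indeed, replacing all other variables by $a$ preserves the equation.

\begin{definition}[Saturated generalization]
A term $r\in\G\cap\T(\X)$ is \emph{saturated} if every $r'\in\G\cap\T(\X)$ with
$[r]\sqsubseteq[r']$ satisfies $[r']\sqsubseteq[r]$ and $|\V(r')|\ge|\V(r)|$. The
set of saturated terms is denoted by $\R$.
\end{definition}

\subsection{Generalization Procedure}

Suppose that $\mathcal F$ is finite. The \emph{state} of $r\in\T(\X)$ is the
pair $([r],\V(r))$. The state of $f(r_1,\dots,r_n)$ is determined by $f$ and the
states of the $r_i$. The procedure has three phases.
\begin{enumerate}
\item Compute $D$ and the operations of $\BA$.
\item Compute all states by closing those of the variables and constants under
the operations. Take the states as nonterminals. Record each transition as a
production $q\to f(q_1,\dots,q_n)$, with $n\ge0$, or $q\to x_i$.
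\item Compute $\sqsubseteq$ by trying all compositions of the computed functions.
Take the states of saturated terms as start symbols.
\end{enumerate}

\begin{theorem}[Termination]\label{thm:term}
For a tame problem over a finite signature, the procedure terminates and returns
a regular tree grammar for $\R$.
\end{theorem}
\begin{proof}
Elements of $\FA$ are finite nestings of trees, words, and multisets. Their
equality, size, and $\occ$ are therefore computable, and $D$ can be enumerated by
size. There are finitely many states. Being saturated depends only on the state,
and its definition quantifies only over states. By induction, each state derives
exactly the terms that have this state. \qed
\end{proof}

\section{Completeness and Minimality}\label{sec:min}

Soundness, $\R\subseteq\G$, holds by definition. The signature need not be finite
for the next two theorems.

\begin{theorem}[Completeness]\label{thm:complete}
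For a tame problem, every member of $\G$ has an instance in $\R$.
\end{theorem}
\begin{proof}
Let $\beta$ be a solution of the given term. Index $\X$ by $\BA\times\BA$, and
replace each variable $y$ by the variable indexed by the class of $\beta(y)$.
This gives an instance $r\in\G\cap\T(\X)$. Among the finitely many functions of
terms in $\G\cap\T(\X)$, choose a $\sqsubseteq$-maximal one above $[r]$. Among the
terms whose function is $\sqsubseteq$-equivalent to it, choose $r'$ with the fewest
variables. Then $r'$ is saturated. Take $\theta$ with values in $\T(\V(r'))$ and
$[r\theta]=[r']$. The instance $r\theta$ is saturated too. \qed
\end{proof}

The algebra $\BA$ forgets almost everything about a large term, so it is not
evident that saturated terms are lggs. The next two lemmas supply the reason.

\begin{lemma}[Independence]\label{lem:indep}
Let $\beta$ be a solution of $r\in\R$ and let $x\in\V(r)$. No term
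$L\in\T(\V(r)\setminus\{x\})$ satisfies $\beta(x)\le L\beta$.
\end{lemma}
\begin{proof}
Otherwise let $r'=r\{x\mapsto L\}$. Monotonicity gives $(s,t)\le r'\beta$, so
$r'\beta=(s,t)$. Thus $r'\in\G$ and $[r]\sqsubseteq[r']$, although $r'$ has fewer
variables than $r$. \qed
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\beta$ be a solution of $r\in\R$, let $x\in\V(r)$, and let
$M\in\T(\V(r))$. If $M\beta\sim\beta(x)$, then $M\approx x$.
\end{lemma}
\begin{proof}
Write $\beta=(\sigma,\rho)$ and $\beta(x)=(u,v)$. Let $M$ be a counterexample with
the fewest symbols. It contains $x$ by Lemma~\ref{lem:indep}, so
$M=f(M_1,\dots,M_n)$ with $n\ge1$. We use the following fact and its right-hand
counterpart.
\begin{itemize}
\item[$(*)$] If $N\sigma=u$ and the left root step of $N$ is (Build), then
$N\sigma$ is unaffected by changing $\sigma(x)$.
\end{itemize}
To see this, apply Lemma~\ref{lem:closed} to the arguments of $N$ and the closed
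set of elements of size less than $|u|$.

\smallskip\noindent
\emph{Claim 1. Some $L\in\T(\V(r)\setminus\{x\})$ satisfies $u\le L\sigma$.}

If $u\notin D$, take $L=a$. If $u$ is ground, take a ground term for $u$.
Otherwise the problem is not ground, so $E$ has no unit. Descend from the root of
$M$ through all (Idem) steps of the left evaluation. Each subterm $N$ at which
the descent stops has left value $u$. As $u$ is not ground, $N$ is a variable or
has a (Build) step at its root. Not all these subterms are $x$, because
$M\not\approx x$. For one that is not, take $L=N\{x\mapsto a\}$. Then
$L\sigma=u$, trivially if $N$ is a variable and by $(*)$ otherwise.

\smallskip\noindent
\emph{Claim 2. We have $u,v\in D$, and neither root step of $M$ is (Build).}

Let $M'=M\{x\mapsto L\}$, with $L$ from Claim~1. By monotonicity,
$u\le M\sigma\le M'\sigma$. If $v\notin D$, then also $v\le M'\rho$. If $v\in D$
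and the right root step of $M$ is (Build), then $M'\rho=v$ by $(*)$. Both
conclusions contradict Lemma~\ref{lem:indep}. The other half is symmetric.

\smallskip
So $M\beta=(u,v)$, and $f$ is absorbing, idempotent, or unital. By tameness it
has just one of these properties, and both root steps are of the matching kind.
\begin{itemize}
\item If $f$ is absorbing, then $\beta(x)=(\eps_f,\eps_f)$. This contradicts
Lemma~\ref{lem:indep} with $L=\eps_f$.
\item If $f$ is idempotent, then $M_1$ and $M_2$ have value $(u,v)$. By the choice
of $M$, we get $M\approx f(x,x)\approx x$.
\item Let $f$ have unit $e$. Since there is no other unit, a step with result $e$
has all its arguments equal to $e$. Hence all variables of a term with left
(right) value $e$ have left (right) value $e$.

Suppose that one argument of $M$ has value $(e,e)$. By Lemma~\ref{lem:indep} no
variable has this value, so that argument is ground and equal to $e$ modulo $E$.
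The other has value $(u,v)$, and is equal to $x$ modulo $E$ by the choice of $M$.
Thus $M\approx x$.

Otherwise the arguments have values $(u,e)$ and $(e,v)$, with $u\ne e\ne v$. Then
neither contains $x$.
\end{itemize}
Every case is contradictory. \qed
\end{proof}

\begin{theorem}[Minimality]\label{thm:min}
For a tame problem, every $r\in\R$ is an lgg. If $r,r'\in\R$ and $r\preceq r'$,
then $r$ and $r'$ are equal modulo $E$ and a renaming of variables.
\end{theorem}
\begin{proof}
We first prove the following statement.
\begin{itemize}
\item[$(\dagger)$] If $\mu\colon\V(r)\to\T(\V(r))$ and $[r\mu]=[r]$, then there is
$j\ge1$ such that $x\mu^j\approx x$ for all $x\in\V(r)$.
\end{itemize}
Take a solution $\beta$ of $r$ and put $\beta_i(x)=(x\mu^i)\beta$. Since
$[r\mu^i]=[r]$, each $\beta_i$ is a solution of $r$. As $\BA$ is finite, there are
$i\ge0$ and $j\ge1$ such that $\beta_i(x)\sim\beta_{i+j}(x)=(x\mu^j)\beta_i$ for
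all $x\in\V(r)$. Lemma~\ref{lem:rigid}, applied to $\beta_i$, gives $(\dagger)$.

Now let $r\preceq r'\in\G$. To show $r'\preceq r$, we may replace $r'$ by an
instance. By Theorem~\ref{thm:complete} we may thus assume $r'\in\R$. Since $r$ is
saturated, $[r']\sqsubseteq[r]$. Since both terms are saturated, they have equally
many variables. Choose $\theta\colon\V(r)\to\T(\V(r'))$ and
$\theta'\colon\V(r')\to\T(\V(r))$ with $r\theta\approx r'$ and $[r'\theta']=[r]$.
Apply $(\dagger)$ to $\mu=\theta\theta'$, and let $\tau=\theta'\mu^{j-1}$. Then
$r'\tau\approx r\mu^j\approx r$. Hence $r$ is an lgg.

It remains to see that $\tau$ is a renaming modulo $E$. For $x\in\V(r)$ we have
$(x\theta)\tau\approx x$. A step whose result is a variable is (Unit) or (Idem),
and has this variable as an argument. Descending in $x\theta$, we find
$y\in\V(r')$ with $y\tau\approx x$. Different $x$ give different $y$, and these
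exhaust $\V(r')$. \qed
\end{proof}

\begin{theorem}\label{thm:grammar}
Every tame problem has an mcsg. Over a finite signature, one can compute a
regular tree grammar for a complete set of lggs in which comparable terms are
equal modulo $E$ and a renaming. If, moreover, no operator is commutative or
idempotent, one can compute a regular tree grammar whose language is an mcsg.
\end{theorem}
\begin{proof}
The first two assertions follow from Theorems~\ref{thm:term}--\ref{thm:min}.
Without C and I, every element of $\FA$ is denoted by exactly one term in which
associative operators are nested to the right and no operator has its own unit or
zero as an argument. Call such a term \emph{canonical} if its variables, listed in
order of first occurrence, form an initial segment of $x_1,\dots,x_m$. Canonical
terms form a regular language: an automaton need only store the root symbol and
this list. Passing to the normal form introduces no variables, so it preserves
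$\R$, as does permuting $\X$. Hence the canonical members of $\R$ form a complete
set. They are pairwise incomparable by Theorem~\ref{thm:min}. Finally, regular
tree languages are effectively closed under intersection~\cite{tata}. \qed
\end{proof}

\begin{example}\label{ex:source}
Let $g$ be purely absorbing, with zero $\eps$. We compare $\R$ with the output of
the algorithm \textsc{AUnif} in the arXiv version of~\cite{source}.

For $\tup{\eps,\eps}$ and $\tup{g(a,b),g(a,b)}$, applying its rule (ExpLA1) to the
first component and (ExpLA2) to the second stores $\eps\triangleq_x a$ and
$\eps\triangleq_y b$. Abstraction then yields $\tup{g(x,y),g(x,y)}$. Applying
(ExpLA1) twice and merging yields $\tup{g(x,b),g(x,b)}$, a strict instance of the
former term. So the output is not minimal, contrary to Theorem~5 there. The first
term is not saturated, since the second has fewer variables.

For $\tup{\eps,\eps,a}$ and $\tup{\eps,a,\eps}$, the only output is
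$\tup{\eps,y,z}$. It is not an instance of the generalization $\tup{g(y,z),y,z}$.
So the output is not complete, contrary to Theorem~4 there.
\end{example}

\section{Anti-Unification Type}\label{sec:type}

Now $E$ is any extended absorption theory. We show that outside the tame problems
a generalization can be padded without bound.

\subsection{Padding}

A term is \emph{clean} if no absorbing operator $g$ in it has a variable-free
argument equal to $\eps_g$ modulo $E$. Every term is equal modulo $E$ to a clean
term with no new variables. Suppose that $N$ is clean and that $\theta$ maps its
variables to non-ground elements. Induction with Lemma~\ref{lem:steps} shows that
no (Abs) step occurs in evaluating $N\theta$, that subterms containing a variable
get non-ground values, and that
\begin{equation}\label{eq:clean}
|N'\theta|\le|N\theta|\quad\text{for every subterm $N'$ of $N$.}
\end{equation}

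\begin{lemma}\label{lem:infinite}
Some ground problem has no finite complete set of generalizations.
\end{lemma}
\begin{proof}
Let $g$ have zero $\eps$, and take $s=\tup{\eps,\eps,a}$ and
$t=\tup{\eps,a,\eps}$. The clean term $r_n=\tup{g(g(y,z),c_n),y,z}$ is in
$\G(s,t)$. If $r_n\theta\in\G(s,t)$, then each of $y\theta$ and $z\theta$ has both
$\eps$ and $a$ as instances, so neither is ground. By~\eqref{eq:clean},
$|r_n\theta|>n$. A complete set therefore contains terms of unbounded size. \qed
\end{proof}

An lgg is \emph{lean} if no term in its $\simeq$-class has fewer variables. A
substitution is \emph{generic} for $r$ if it maps the variables of $r$ to pairwise
distinct non-ground elements of $\FA$.

\begin{definition}[Padding]
A \emph{padding} of $r\in\G(s,t)$ consists of a variable $x\in\V(r)$ and clean
terms $M_0,M_1,\ldots\in\T(\V(r))$ containing $x$ such that, for all $n$,
\begin{enumerate}
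\item[(P1)] $r\{x\mapsto M_n\}\in\G(s,t)$, and
\item[(P2)] $|M_n\theta|\ge n$ for every $\theta$ generic for $r$.
\end{enumerate}
\end{definition}
Condition (P1) holds whenever $M_n\beta=\beta(x)$ for some solution $\beta$ of $r$.

\begin{lemma}\label{lem:padding}
A clean lean lgg has no padding.
\end{lemma}
\begin{proof}
Suppose that such an lgg $r$ has one. Take $n>|r|$ and $r'=r\{x\mapsto M_n\}$, so
that $\V(r')=\V(r)$. Since $r$ is an lgg, $r'\theta\approx r$ for some $\theta$.
If $y\theta\approx c$ for some $y\in\V(r)$ and a ground term $c$, then
$r\preceq r'\{y\mapsto c\}\preceq r$, contrary to leanness. If
$y\theta\approx z\theta$ for distinct $y,z\in\V(r)$, the term $r'\{y\mapsto z\}$
gives the same contradiction. So $\theta$ is generic. The substitution
$\{x\mapsto M_n\}\theta$ therefore maps all variables of $r$ to non-ground
elements. Now~\eqref{eq:clean} gives $n\le|M_n\theta|\le|r'\theta|=|r|$, a
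contradiction. \qed
\end{proof}

If an mcsg exists, every $r_0\in\G(s,t)$ has a lean lgg $r$ as an instance. Write
$r\approx r_0\theta$, where the values of $\theta$ are clean terms in
$\T(\V(r))$. Then $r_0\theta$ is a lean lgg as well. So, to prove that no mcsg
exists, it suffices to fix one $r_0$ and show that every generalization obtained
from it by substituting clean terms is clean and has a padding.

To verify (P2), we use a consequence of Lemma~\ref{lem:steps}. Let $u$ be
non-ground, and let $w$ be neither the unit nor the zero of the operator $f$.
Then $f(u,w)$ is non-ground and $|f(u,w)|\ge|u|$. Say that this step \emph{stalls}
if the two sizes are equal. Then:
\begin{itemize}
\item[(S)] If the step stalls, then $f$ is idempotent and $f(u,w)$ has the same
head as $u$. Moreover, either $u=w=f(u,w)$, or $f$ is associative and this head
is $f$.
\end{itemize}

\subsection{Nullary Theories}

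\begin{lemma}\label{lem:nontame}
If $E$ is not tame, some ground problem has no mcsg.
\end{lemma}
\begin{proof}
In each case $s$ and $t$ are tuples, and $r_0$ is a tuple of distinct variables.
We take an arbitrary tuple $r\in\G(s,t)$ of clean terms, fix a solution
$\beta=(\sigma,\rho)$, and construct a padding. Since $k$ is injective in $\FA$,
the values of the components of $r$ are determined by $s$ and $t$. A term whose
left and right values differ contains a variable. With this, the cleanness of
each $M_n$ below is immediate.

\medskip\noindent
\textbf{Case 1: two operators $f_1,f_2$ have units $e_1,e_2$.}
Take $s=\tup{e_1,e_2}$, $t=\tup{e_2,e_1}$, and $r=\tup{X,Y}$. Let $W_i=e_{3-i}$ if
$f_i$ is idempotent, and $W_i=Y$ otherwise. If $P$ has value $(e_1,e_2)$, then
$f_1(P,W_1)$ has value $(e_2,e_2)$ and $f_2(P,W_2)$ has value $(e_1,e_1)$. Hence
all the terms
\[
P_0=X,\qquad P_{n+1}=f_1(f_2(f_2(f_1(P_n,W_1),X),W_2),X)
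\]
have value $(e_1,e_2)$. For any $x\in\V(r)$, the term $M_n=f_2(x,f_1(P_n,W_1))$
has value $\beta(x)$.

Let $\theta$ be generic, and suppose that all four steps from $P_n\theta$ to
$P_{n+1}\theta$ stall. By (S), both operators are idempotent, so $W_1$ and $W_2$
are ground, and the head never changes. The step with $W_1$ forces this head to be
$f_1$, and the step with $W_2$ forces it to be $f_2$. This is impossible. Hence
$|M_n\theta|\ge|P_n\theta|\ge n$.

\medskip
From now on there is at most one unit. We call it $e$. If there is none, $e$ is to
be omitted from all sets and alternatives below.

\medskip\noindent
\textbf{Case 2: an absorbing operator $g$, with zero $\eps$, is collapsing.}

\emph{(a) Either $g$ is not idempotent, or there is another collapsing operator
$f$.} Let $o=e$ if there is a unit, and $o=b$ otherwise. Every collapsing operator
maps $(o,o)$ to $o$, and every step with result $o$ has both arguments equal to
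$o$. Take $s=\tup{\eps,a}$, $t=\tup{o,o}$, and $r=\tup{X,Y}$. A step whose result
is a constant has this constant as an argument. Descending in $X$ and $Y$, we thus
find variables $x$ and $y$ with values $(\eps,o)$ and $(a,o)$. Put $P_0=x$ and
\[
P_{n+1}=
\begin{cases}
g(P_n,x)&\text{if $g$ is not idempotent,}\\
g(g(f(f(P_n,x),y),x),y)&\text{otherwise.}
\end{cases}
\]
Each $P_n$ has right value $o$, so $M_n=g(x,P_n)$ has value $(\eps,o)=\beta(x)$.

Let $\theta$ be generic. In the first alternative no step stalls. In the second,
suppose that all four steps stall. The common head differs from $f$ or from $g$.
By (S), the two consecutive steps of that operator give $x\theta\approx y\theta$,
which is excluded. Hence $|M_n\theta|\ge|P_n\theta|\ge n$.

\emph{(b) The operator $g$ is idempotent and is the only collapsing operator.}
Let $d=k(\eps,\eps)$. Take $s=\tup{\eps,a}$, $t=\tup{d,\eps}$, and $r=\tup{X,Z}$.
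Call the maximal subterms of a term that are not rooted by $g$ its
\emph{factors}. A term evaluates to $\eps$ iff one of its factors is the constant
$\eps$ or a variable assigned $\eps$. Thus some factor of $X$ is a variable $x$
with $\sigma(x)=\eps$. All factors of $X$ have right value $d$ or $e$. Each is a
variable, the constant $e$, or a term $k(N_1,N_2)$ with $N_1\rho=N_2\rho=\eps$.

Redefine $\rho(x)$ to be $d$. Its old value was not $\eps$, so all terms with right
value $\eps$ keep that value. In particular $Z$ does. The factors of $X$ still have
right values in $\{d,e\}$, and one has $d$. So we still have a solution, in which
$x$ has value $(\eps,d)$. The term $M_n=g(x,k(g(Z,c_n),\eps))$ has the same value,
and (P2) follows from~\eqref{eq:clean}.

\medskip
From now on no absorbing operator is collapsing. Fix one, $g$, with zero $\eps$.
Since $E$ is not tame, some idempotent operator $f$ is associative or unital.

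\medskip\noindent
\textbf{Case 3: $f$ is AI.}
Let $d=k(\eps,a)$ and $d'=k(g(d,a),a)$. Take
\[
s=\tup{d,\eps,a},\qquad t=\tup{f(b,d'),a,\eps},\qquad r=\tup{X,Y,Z}.
\]
We first modify the solution. Let $S=S_f(\{b,d'\})\subseteq\FA$. Let $\pi$ be the
endomorphism of $S$ with $\pi(b)=f(b,d')$ and $\pi(d')=d'$. It fixes $f(b,d')$, and
$f(\pi(w),d')=\pi(w)$ for all $w\in S$.

A node of $X$ is a \emph{top node} if all its proper ancestors carry collapsing
operators. It is a \emph{fringe node} if, in addition, it does not carry one
itself. By induction from the root, top nodes have values in
$\{d,e\}\times(S\cup\{e\})$. At a top node with a collapsing operator, the right
step is (Unit), (Idem), or a (Build) step of $f$ with arguments in $S$. A fringe
node is a variable, the constant $e$, or a node with symbol $k$ and value $(d,d')$.

Put $\psi(e)=(e,e)$ and $\psi(w)=(d,\pi(w))$ for $w\in S$. Define
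$\beta'(x)=\psi(\rho(x))$ if the variable $x$ occurs at a fringe node, and
$\beta'(x)=\beta(x)$ otherwise. Let
\[
Q=\bigl(\{e,a,\eps\}\times\{e,a,\eps,d,g(d,a)\}\bigr)\setminus\{(\eps,\eps)\}.
\]
We claim that $N\beta\in Q$ implies $N\beta'=N\beta$. On the right, only values
containing $b$ were changed, so Lemma~\ref{lem:closed} applies to the closed set
$\{w\mid b\notin\occ(w)\}$. On the left, use induction on $N$.
\begin{itemize}
\item Constants are immediate. A variable with value in $Q$ can occur at a fringe
node only if this value is $(e,e)$, and then it is unchanged.
\item If the root is collapsing, each root step is (Unit) or (Idem). The values of
the arguments arise from $N\beta$ by replacing zero or more components by $e$.
They lie in $Q$, and the induction hypothesis applies.
\item For any other root, the left step is (Abs), because its result is a
constant. So the root is $g$ and $N\sigma=\eps$. Since $(\eps,\eps)\notin Q$, we
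have $N\rho=g(d,a)$. One argument therefore has value $(\eps,d)$ or $(\eps,a)$. It
keeps its left value $\eps$, and so does $N$.
\end{itemize}
By the claim, $Y$ and $Z$ keep their values. So do the fringe nodes with symbol
$k$, whose arguments have values $(\eps,g(d,a))$ and $(a,a)$. Thus every fringe
node with old right value $w$ has new value $\psi(w)$. This propagates to all top
nodes, because $\psi(e)=(e,e)$ and $\psi$ commutes with $f$ on $S$. In particular,
$X\beta'=\psi(f(b,d'))=(d,f(b,d'))$. Hence $\beta'$ is a solution.

Some fringe node has a right value containing $b$, and it must be a variable $x$.
So $\beta'(x)=(d,\pi(w))$ for some $w\in S$. The term
\[
H_n=k(g(k(g(Z,c_n),a),Y),a)
\]
has value $(d,d')$ under $\beta'$. Hence $M_n=f(x,H_n)$ has value $\beta'(x)$, and
(P2) follows from~\eqref{eq:clean}.

\medskip\noindent
\textbf{Case 4: $f$ is idempotent and unital, but not associative.}
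Take $s=\tup{a,a}$, $t=\tup{b,e}$, and $r=\tup{X,Y}$. All nodes of $X$ and $Y$ have
values in $\{a,e\}\times\{b,e\}$, and all their steps are (Unit) or (Idem). So $X$
contains a variable $x$ with right value $b$, and $Y$ contains a variable $y$ with
value $(a,e)$.

Give the left value $a$ to every variable whose value is not $(e,e)$. By induction,
a node now has left value $e$ if its old value was $(e,e)$, and $a$ otherwise.
Indeed, an $f$-node had value $(e,e)$ iff both its arguments did, and every other
inner node had the same value as both its arguments. So we still have a solution.
In it $x$ has value $(a,b)$, and so do the terms $M_0=x$ and $M_{n+1}=f(M_n,y)$.
For generic $\theta$ we have $x\theta\not\approx y\theta$. The first step is
therefore (Build), and its result is larger than both $x\theta$ and $y\theta$. By
(S), no later step stalls. This proves (P2). \qed
\end{proof}

\begin{lemma}\label{lem:nonground}
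If $E$ is tame and has a unit, some non-ground problem has no mcsg.
\end{lemma}
\begin{proof}
Let $f$ have unit $e$, let $g$ have zero $\eps$, and let $v$ be a variable. Take
\[
s=\tup{g(v,a),e,a},\qquad t=\tup{\eps,a,\eps},\qquad r_0=\tup{g(v,z),y,z}.
\]
Let $r=\tup{g(X,Z),Y,Z}\in\G(s,t)$ with $X,Y,Z$ clean, and fix a solution. Then $Y$
and $Z$ have values $(e,a)$ and $(a,\eps)$, so they contain variables. Their left
evaluations use only (Unit) and (Idem), so these variables have left values in
$\{e,a\}$. Since $s$ is not ground, some variable $x$ of $r$ has a non-ground left
value. It occurs in $X$, but not in $Y$ or $Z$. In particular, $r$ is clean.

Put $M_0=x$ and $M_{n+1}=f(M_n,Y)$. Replacing $x$ by $M_n$ preserves the left value
of $r$, since $Y$ has left value $e$. It preserves the right value, since $Y$ and
$Z$ are unchanged and $Z$ has right value $\eps$. So (P1) holds. As $f$ is not
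idempotent, (S) gives (P2). \qed
\end{proof}

\begin{theorem}[Anti-unification type]\label{thm:type}
Let $E$ be an extended absorption theory.
\begin{enumerate}
\item On ground inputs, AU modulo $E$ is infinitary if $E$ is tame, and nullary
otherwise.
\item On arbitrary inputs, AU modulo $E$ is infinitary if $E$ is tame and has no
unit, and nullary otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
In the cases declared infinitary, every problem is tame and has an mcsg by
Theorem~\ref{thm:grammar}. One of these sets is infinite by
Lemma~\ref{lem:infinite}. The other cases are covered by Lemmas~\ref{lem:nontame}
and~\ref{lem:nonground}. \qed
\end{proof}

\section{Deciding Finiteness}\label{sec:finite}

With units or idempotence, one element of $\FA$ is denoted by infinitely many
terms. So testing the language $\R$ for finiteness does not decide whether the mcsg
is finite. We pump sizes instead.

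\begin{theorem}\label{thm:finite}
For tame problems over a finite signature, it is decidable whether the mcsg is
finite.
\end{theorem}
\begin{proof}
Terms over $\X$ of bounded size denote only finitely many elements of $\FA$. By
Theorems~\ref{thm:complete} and~\ref{thm:min}, the mcsg is therefore finite iff the
sizes of the members of $\R$ are bounded. Let $p$ be the number of states, let
$\kappa$ be the largest arity, and let $B=(\kappa+1)^p$. We show that the sizes are
unbounded if some $r\in\R$ has $|r|>B$.

Evaluate $r$ with each variable denoting itself. Replace subterms whose root step
is (Abs) by the zero, and those whose root step is (Unit) or (Idem) by an argument
of the same value. This preserves $|r|$ and membership in $\R$, so we may assume
that all steps are (Build). Follow a path from the root to a leaf, always choosing
an argument of largest size. Since $|r|>B$, the path has more than $p$ inner nodes,
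and two of them have the same state. Replace the lower of these two subterms by the
upper one. The result has the state of $r$, so it is in $\R$.

Consider the nodes above the replacement, from the bottom up. At each, the argument
on the path has grown strictly. It is thus larger than its siblings, and it is not
a constant. The siblings are unchanged, so the step is still (Build), and its
result grows too. We have obtained a larger member of $\R$, and can repeat the
construction.

It remains to decide whether $\R\subseteq\{r\in\T(\X)\mid|r|\le B\}$. The elements
denoted by the terms on the right form a finite closed set. By
Lemma~\ref{lem:closed}, the right-hand side is recognized by a computable finite
algebra, so it is regular. Inclusion of regular tree languages is
decidable~\cite{tata}. \qed
\end{proof}

\section{Conclusion}

We have classified the AU type of all extended absorption theories, on ground and
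on arbitrary inputs. For tame problems over a finite signature, a finite quotient
of the free algebra yields a grammar of lggs and a test for finiteness of the mcsg.

The construction is far from efficient, since it enumerates the term functions of a
finite algebra. We have not determined the complexity of the finiteness test or the
optimal size of the grammar. Theories whose operators share special constants, or
are linked by distributivity, lie outside the classification.

\end{document}
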